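# Transient Dynamics and Optimal Wiring of Hopfield Neural Networks with Arbitrary Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient dynamics of Hebbian Hopfield networks is solved on directed graphs with arbitrary loops and degree correlations. The number of patterns $q$ tends to infinity, the degrees are of order $q$, the wiring is independent of the patterns, and the number of time steps is arbitrary but fixed. We prove an exact recursive scheme in which the loops enter through sums over paths. For odd nondecreasing transfer functions the scheme yields a sharp bound: no network retrieves better than a loop-free version of itself with suitable tanh neurons. This determines the best wiring of such neurons for retrieval from a vanishingly weak cue. With $\kappa q$ connections per neuron on average, the supremum of the overlap is $\mathrm{Prob}(|Z|\le\sqrt\kappa)$, where $Z$ is standard Gaussian. It is approached by binary neurons at zero temperature. It is approached only if the in-degree distribution is close to a delta function and almost all connections start at a small fraction of the neurons. If no neuron may send more than $\kappa q$ connections, weak-cue retrieval is possible exactly when $\kappa>1$, and a regular loop-free network of graded neurons is optimal.

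*Keywords:* neural networks; complex networks; degree distribution; feedback loops; dynamical mean-field theory

*PACS:* 87.18.Sn; 89.75.Fb; 02.50.-r

---

The Hopfield model [1] is the standard solvable model of associative memory. On the complete graph its equilibrium has been described by the replica method [2], and its parallel dynamics by generating functionals [3,4]. The dynamics is also known at the opposite extreme of strong random dilution, both asymmetric [5] and symmetric [6].

Real neural networks lie between these extremes, with unequal degrees and many short loops. Simulations indicate that clustering is harmful [7,8] and that hubs can be useful [7,9]. The effects of degrees and their correlations have been computed on tree-like graphs and in mean-field approximations [10–12]. Rigorous work on general graphs gives sufficient conditions for retrieval at small load under spectral assumptions [13,14]. Zhang and Chen [15] neglected loops and derived the overlap recursion for an arbitrary in-degree distribution. They asked which distribution is best for given numbers of neurons and connections, and concluded from examples that it is the delta function. They left open the problem of treating degrees and loops together. For sequence-processing networks with nearly equal degrees they argued that loops increase the crosstalk noise, and noted that self-interaction obstructs the same calculation for the Hopfield model [16].

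This paper addresses both problems, for a fixed number of time steps and degrees of the order of the number of patterns. Theorem 1 gives the exact dynamics with no assumption on the loops. Theorem 2 shows that, for monotone neurons, loops give no advantage once the transfer function is optimized. Theorem 3 finds the optimal wiring of such neurons for weak cues. The delta function turns out to be the right distribution for the in-degrees and the wrong one for the out-degrees.

Our derivation uses the tree expansions and polynomial approximations developed for message passing [17,18]. The closest work is that of Gorini, Jones, Kunisky and Pesenti [19], who solve polynomial iterations on symmetric matrices whose expansions are dominated by cactus diagrams. Lemma 2 below is a directed, neuron-by-neuron counterpart for Hebbian couplings on a prescribed graph. The recursion in our upper bound is known from Bayesian rank-one matrix estimation [20,21], where optimality among first-order methods was proved for independent noise entries [22]. Hebbian couplings are dependent around every loop, so that argument does not apply. We replace it by a positivity property of the effective dynamics.

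Consider $N$ neurons storing $q$ patterns, whose entries $\xi_i^\mu=\pm1$ are independent and uniform. The adjacency matrix is deterministic, with $C_{ij}=1$ if $j$ is an input of $i$, $C_{ij}=0$ otherwise, and $C_{ii}=0$. The in-degrees are $k_i=\sum_jC_{ij}$ and the out-degrees are $d_j=\sum_iC_{ij}$. The couplings, local fields and overlap are

$$
J_{ij}=\frac{C_{ij}}q\sum_{\mu=1}^q\xi_i^\mu\xi_j^\mu,\qquad h_i(t)=\sum_jJ_{ij}s_j(t),\qquad m(t)=\frac1N\sum_i\xi_i^1s_i(t).\tag{1}
$$

Neuron $i$ is given a cue $c_i=\pm1$. The signs $c_i\xi_i^1$ are independent of each other and of the patterns, and have means $a_i\in[0,1]$. Thermal noise is represented by independent fields $\gamma_i(t)$ with density $\frac12\beta_i\,\mathrm{sech}^2(\beta_i\gamma)$, which vanish if $\beta_i=\infty$. The states are

$$
s_i(t)=g_{i,t}\big(c_i,\;h_i(0)+\gamma_i(0),\dots,h_i(t-1)+\gamma_i(t-1)\big).\tag{2}
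$$

We allow two kinds of network.

* In a *binary* network, $s_i(0)=c_i$ and $s_i(t+1)=\mathrm{sgn}(h_i(t)+\gamma_i(t))$, with ties broken by $c_i$. This is the dynamics of [15].
* In a *graded* network, the $g_{i,t}$ take values in $[-1,1]$ and are odd under reversal of all their arguments. They are $C^2$ in the fields, with first and second derivatives bounded by a constant depending only on $t$.

A network is *monotone* if each $g_{i,t}$ is nondecreasing in every argument. Binary networks are monotone.

A network always means a sequence of such systems with $q\to\infty$ and $N=N(q)\to\infty$. An overline denotes the average over neurons. We assume throughout that

$$
\lim_{D\to\infty}\limsup_{q\to\infty}\frac1{Nq}\sum_jd_j\,\mathbf 1\{d_j>Dq\}=0.\tag{U}
$$

This holds whenever the distribution of $d_j/q$ converges, together with its mean, to a distribution of finite mean. In particular, power laws of finite mean are allowed. Condition (U) implies that $\bar k/q$ is bounded. For the exact dynamics we also assume that, for some constant $D$ and all $i$,

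$$
k_i\le Dq,\qquad\text{and in a binary network either }\beta_i\le D\text{ or }k_i\ge q/D.\tag{B}
$$

Multiplying every variable of neuron $i$ by $\xi_i^1$, we may take $\xi^1_i=1$. Then $J=C/q+W$, where $W$ contains the patterns $\mu\ge2$. The variables $\omega_i=(c_i,\gamma_i)$ are independent of each other and of $W$. Fix a final time $T$. All bounds below are uniform in $q$ and in the neurons.

The recursive scheme assigns to neuron $i$ a single-neuron process $\hat s_i$. It obeys Eq. (2) with $h_i$ replaced by

$$
\hat h_i(t)=M_i(t)+\phi_i(t)+\sum_{r<t}\Gamma_i(t,r)\,\hat s_i(r),\qquad \phi_i\sim\mathcal N(0,\Sigma_i),\tag{3}
$$

where $\phi_i$ is independent of $\omega_i$. The three terms are the signal, the crosstalk noise and the delayed self-interaction. Write $\hat s_i(t)=F_{i,t}(\phi_i;\omega_i)$, and put

$$
m_i(t)=\mathbb E\,\hat s_i(t),\qquad Q_i(t,r)=\mathbb E\,\hat s_i(t)\hat s_i(r),\qquad G_i(t,r)=\frac{\partial}{\partial\theta(r)}\mathbb E\,F_{i,t}(\phi_i+\theta;\omega_i)\Big|_{\theta=0}.\tag{4}
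$$

We regard $Q_i,G_i,\Gamma_i,\Sigma_i$ as matrices indexed by the times $0,\dots,T$. The matrix $G_i$ is strictly lower triangular. The topology enters through the path sums

$$
B_{ij}=C_{ij}I+\sum_{n=2}^{T+1}q^{1-n}\sum_{j_1,\dots,j_{n-1}}C_{ij_1}C_{j_1j_2}\cdots C_{j_{n-1}j}\;G_{j_1}\cdots G_{j_{n-1}},\tag{5}
$$

and the scheme is closed by

$$
M_i=\frac1q\sum_jC_{ij}m_j,\qquad\Gamma_i=B_{ii},\qquad\Sigma_i=\frac1q\sum_jB_{ij}Q_jB_{ij}^{\mathsf T}.\tag{6}
$$

The quantities (6) at times before $t$ determine (4) up to time $t$, and these determine (6) up to time $t$.

Three lemmas will show that this scheme is exact. The first says that it is well defined.

**Lemma 1.** *Under (B), the quantities (4)–(6) exist and are bounded. In a binary network there is $\nu>0$ such that $\Sigma_i\succeq\nu I$ whenever $k_i\ge q/D$.*

*Proof.* There are at most $(Dq)^n$ paths of length $n$ from $i$ in (5), and at most $(Dq)^{n-1}$ with a given endpoint. So bounded $G_j$ give $B_{ij}=O(1)$ and $q^{-1}\sum_j\|B_{ij}\|=O(1)$. The same count shows that (5) and (6) are Lipschitz, in the maximum norm, on bounded sets of $(m_j,Q_j,G_j)$. The graded case now follows by induction on time.

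In the binary case, assume the claims at times before $t$. By (B), the vector $\phi_i+\gamma_i$ at these times has a smooth density with bounded Fisher information and bounded one-dimensional marginals. Hence $G_i(t,r)$ exists and is bounded.

With probability bounded below, the coordinates of $\phi_i+\gamma_i$ have any prescribed signs and dominate the other terms of (3). So, given $c_i$, every sign sequence $\hat s_i(1),\dots,\hat s_i(t)$ has probability bounded below. For each vector $w$, one of these sequences gives $(w\cdot\hat s_i)^2\ge|w|^2$. Thus $Q_i\succeq\nu' I$ up to time $t$, for some $\nu'>0$.

If $C_{ij}=1$, then $B_{ij}$ is bounded and triangular with unit diagonal, so its inverse is bounded. Keeping only these $k_i$ terms in (6) gives the lower bound on $\Sigma_i$. ∎

Next we treat polynomial transfer functions. Let $P_{i,t}(z;\omega)$ be polynomials in $z(0),\dots,z(t-1)$ of bounded order, whose coefficients are bounded measurable functions of $\omega$. Define recursively

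$$
Q_i^\circ(t,r)=\mathbb E\,P_{i,t}(Z_i;\omega_i)P_{i,r}(Z_i;\omega_i),\qquad G_i^\circ(t,r)=\mathbb E\,\partial_rP_{i,t}(Z_i;\omega_i).
$$

Here $Z_i\sim\mathcal N(0,\Sigma_i^\circ)$ is independent of $\omega_i$, and $B^\circ,\Sigma^\circ$ are obtained from $G^\circ,Q^\circ$ by (5) and (6). On the actual network, define

$$
x_i(t)=P_{i,t}(z_i;\omega_i),\qquad y_i(t)=\sum_jW_{ij}x_j(t),\qquad z_i(t)=y_i(t)-\sum_{r<t}B_{ii}^\circ(t,r)x_i(r).\tag{7}
$$

**Lemma 2.** *Let $k_i\le Dq$ for all $i$. For polynomials $R,R'$ of the same kind and for $i\ne j$,*

$$
\mathbb E\,R(z_i;\omega_i)=\mathbb E\,R(Z_i;\omega_i)+O(1/q),\qquad\mathrm{Cov}\big(R(z_i;\omega_i),R'(z_j;\omega_j)\big)=O(1/q).\tag{8}
$$

*The constants depend only on $D$, $T$ and the bounds on the orders and coefficients.*

*Proof. Step 1: trees.* Call a polynomial in $y_i(0),\dots,y_i(T)$ *local at $i$* if it has bounded order and bounded coefficients depending on $\omega_i$. The variables $x_i(t)$ and $z_i(t)$ are local. Add a field $\theta_j(r)$ to $y_j(r)$ in (7), and let $\nabla_{j,r}$ be the total derivative with respect to $\theta_j(r)$ at $\theta=0$.

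Write the monomials of a local polynomial $R$ as ordered products, and substitute (7) repeatedly. This expresses $R$ as a sum over labelled rooted trees of boundedly many shapes. The root has label $i$. A factor $y_j(r)$ at a node with label $j$ produces an edge of time $r$ and weight $W_{jl}$, directed to a child with label $l$, where $C_{jl}=1$. Below this edge hangs a tree of $x_l(r)$. Each node with label $j$ carries a bounded function of $\omega_j$.

The trees of $\nabla_{j,r}R$ are formed in the same way, except that exactly one factor $y_j(r)$ is replaced by 1. We call this factor the *stub*. The trees of a product are obtained by merging roots.

The *image* of a tree is the connected multigraph obtained by identifying nodes with equal labels and keeping all edges. Each new label is an input of an earlier one. Therefore only $O(q^{v-1})$ trees have images with $v$ vertices.

*Step 2: cacti.* Ignoring directions, call an image a *cactus* if every edge lies on exactly one cycle. Cycles of length two are allowed, and a single vertex is a cactus. For an image with $v$ vertices and edge set $E$, we claim that

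$$
\mathbb E\prod_{e\in E}W_e=q^{1-v}\big(\mathbf 1\{\text{cactus}\}+O(1/q)\big).\tag{9}
$$

The left side is $q^{-|E|}$ times the number of colorings of $E$ by $\{2,\dots,q\}$ in which every color has even degree at every vertex. The nonempty color classes are disjoint elements of the cycle space over $\mathbb F_2$, so they are linearly independent. There are thus at most $\rho=|E|-v+1$ of them. Colorings with fewer than $\rho$ classes number $O(q^{\rho-1})$.

If there are $\rho$ classes, they form a basis. Every cycle is then a union of classes, and hence a single class. Since every class contains a cycle, the image is a cactus and the classes are its cycles. Conversely, a cactus has $(q-1)\cdots(q-\rho)$ such colorings. This proves (9).

It follows that the expectation of each of our tree sums is bounded. Up to $O(1/q)$, it is the sum over trees with cactus image of $q^{1-v}$ times the mean product of the node functions.

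The covariance bound follows as well. Trees rooted at $i$ and $j$ with disjoint images are independent. If the images meet and their union has $v$ vertices, the covariance of the pair is $O(q^{1-v})$ by (9), and there are $O(q^{v-2})$ such pairs.

*Step 3: removing a cycle.* Put $\tilde G_j(t,r)=\mathbb E\,\nabla_{j,r}x_j(t)$ and $\tilde Q_j(t,r)=\mathbb E\,x_j(t)x_j(r)$. Define $\tilde B,\tilde\Sigma$ from them by (5) and (6). We show that, for $R$ local at $i$,

$$
\mathbb E[y_i(t)R]=\sum_r\tilde B_{ii}(t,r)\,\mathbb E[x_i(r)R]+\sum_r\tilde\Sigma_i(t,r)\,\mathbb E[\nabla_{i,r}R]+O(1/q),\tag{10}
$$

$$
\mathbb E[(\nabla_{i,u}y_i(t))R]=\delta_{tu}\,\mathbb ER+\sum_r\tilde B_{ii}(t,r)\,\mathbb E[(\nabla_{i,u}x_i(r))R]+O(1/q).\tag{11}
$$

A tree of $y_i(t)R$ has a distinguished root edge $e$. Suppose its image is a cactus, and let $\mathcal O$ be the cycle containing $e$. Deleting the edges of $\mathcal O$ leaves disjoint cacti $H_j$, one for each vertex $j$ of $\mathcal O$. Cutting the same edges in the tree leaves pieces, and a piece whose top node has label $j$ maps into $H_j$.

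Every vertex can be reached from $i$ along directed edges. So each vertex of $\mathcal O$ other than $i$ has an incoming edge of $\mathcal O$. Since $\mathcal O$ has as many edges as vertices, and $e$ leaves $i$, there are only two cases.

(a) $\mathcal O$ is a directed cycle. Then $H_i$ is the image of the root piece and of the piece below the edge returning to $i$. If that edge has time $r$, the two pieces form a tree of $x_i(r)R$.

(b) $\mathcal O$ consists of two directed paths from $i$ to a vertex $l$, the first of which begins with $e$. Then $H_i$ is the image of the root piece alone. This piece is a tree of $\nabla_{i,r}R$, with its stub where the second path begins. The two pieces mapping into $H_l$ form a tree of $x_l(u)x_l(u')$, where $u,u'$ are the times of the last edges of the paths.

In either case, every remaining vertex $j$ of $\mathcal O$ has one incoming edge, of time $r_1$, and one outgoing edge, of time $r_2$. A single piece maps onto $H_j$, and the outgoing edge starts in it. This piece is therefore a tree of $\nabla_{j,r_2}x_j(r_1)$.

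Conversely, take a cycle of either type, and trees of the listed kinds with pairwise disjoint cactus images. They glue to exactly one tree of $y_i(t)R$ with cactus image. The mean of the node functions factorizes. If $H_j$ has $v_j$ vertices, the weight factorizes too:

$$
q^{1-v}=q^{1-|\mathcal O|}\prod_jq^{1-v_j},\qquad v=\sum_jv_j.
$$

In this factorized sum, drop the requirements that the vertices of the cycle be distinct and the images disjoint. An added term has weight $O(q^{1-v})$, but it glues to a tree with at most $v-1$ distinct labels. There are $O(q^{v-2})$ such terms, so the error is $O(1/q)$.

The sums over the $H_j$ can now be done separately by Step 2. Each intermediate vertex gives $\tilde G_j$, and the vertex $l$ gives $\tilde Q_l$. Case (a) is then the first sum in (10). For paths of lengths $n$ and $n'$ we have $q^{1-|\mathcal O|}=q^{-1}q^{1-n}q^{1-n'}$, so case (b) is the second sum.

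For (11), write $\nabla_{i,u}y_i(t)=\delta_{tu}+\sum_jW_{ij}\nabla_{i,u}x_j(t)$. The trees of the last sum have a stub below $e$, at a node with label $i$. Case (b) is then impossible, because there every node with label $i$ belongs to the root piece. In case (a) the stub lies in the piece below the returning edge, which becomes a tree of $\nabla_{i,u}x_i(r)$. The rest of the argument is unchanged.

*Step 4: induction on time.* Suppose that the first part of (8) holds for polynomials in $z_i(0),\dots,z_i(t-1)$. Suppose also that

$$
\mathbb E[(\nabla_{i,u}z_i(r))R]=\delta_{ru}\,\mathbb ER+O(1/q)\tag{12}
$$

for all $r<t$ and all local $R$. The chain rule and these hypotheses give $\tilde G=G^\circ+O(1/q)$ and $\tilde Q=Q^\circ+O(1/q)$ up to time $t$. The same then holds for $\tilde B$ and $\tilde\Sigma$, and (11) gives (12) for $r=t$.

For a polynomial $R$ in $z_i(0),\dots,z_i(t)$ and for $u\le t$, Eqs. (10) and (12) now give

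$$
\mathbb E[z_i(u)R]=\sum_{r\le t}\Sigma_i^\circ(u,r)\,\mathbb E\,\partial_rR+O(1/q).
$$

Up to the error term, this is Gaussian integration by parts. Induction on the order of $R$ gives (8) up to time $t$. ∎

To pass from polynomials to the true neurons, we need to know that small errors are not amplified. Call random variables $b_i$, depending on $q$ and a parameter $\varepsilon$, *negligible* if $\overline{\mathbb E\min(1,|b_i|)}\to0$. Here and below the limit is $\lim_{\varepsilon\to0}\limsup_{q\to\infty}$. Put

$$
\|b\|_*^2=\frac1{Nq}\sum_jd_jb_j^2.
$$

**Lemma 3.** *If $\mathbb E\|b\|_*^2\to0$, then $Jb$ is negligible, however $b$ depends on the patterns. By (U), this applies if $b$ is bounded and negligible, or if $\max_j\mathbb Eb_j^2\to0$.*

*Proof.* The signal part satisfies $\overline{|(Cb)_i|}/q\le(\bar k/q)^{1/2}\|b\|_*$, so it remains to treat $W$.

Fix $D'$, and let $\Xi_i$ be the matrix of the $\xi_j^\mu$ with $\mu\ge2$ and $C_{ij}=1$. Call $i$ *good* if $\|\Xi_i\|\le K\sqrt q$. An $n\times n'$ matrix of independent signs has norm at most a universal constant times $\sqrt n+\sqrt{n'}+u$, with probability at least $1-2e^{-u^2}$ [23, Theorem 4.4.5]. So for a suitable $K=K(D')$, the expected fraction of neurons that are not good is at most $\bar k/(qD')+2e^{-q}$.

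Let $A$ be a uniformly random set of neurons, and put $W^A_{ij}=W_{ij}\mathbf 1\{i\in A,\,j\notin A\}$. Then $W=4\,\mathbb E_AW^A$. Fix $A$ and the patterns outside $A$. Let $A'$ consist of those $i\in A$ for which the part of $\Xi_i$ with $j\notin A$ has norm at most $K\sqrt q$. The set $A'$ is now fixed, and it contains all good neurons of $A$.

For fixed signs $\eta_i$ and fixed $b$ with $\|b\|_*\le1$, the sum $\sum_{i\in A'}\eta_i(W^Ab)_i$ is linear in the independent signs $\xi_i^\mu$, $i\in A$. The sum of its squared coefficients is at most

$$
\sum_iq^{-2}K^2q\sum_jC_{ij}b_j^2\le K^2N.
$$

Maximize over the $2^N$ choices of $\eta$ and over a $\frac12$-net of the unit ball with at most $5^N$ points, ignoring coordinates with $d_j=0$. The expected maximum is at most $KN\sqrt{2\ln10}$. Passing from the net to the ball costs a factor 2, and passing from $W^A$ to $W$ costs a factor 4. Hence

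$$
\frac1N\sum_{i\text{ good}}|(Wb)_i|\le X\|b\|_*\quad\text{for all }b,\qquad\text{where }\mathbb EX\le18K.
$$

The right side tends to zero in probability. Letting $D'\to\infty$ completes the proof. ∎

We can now conclude that the scheme describes the network.

**Theorem 1.** *Consider a binary or graded network satisfying (U) and (B). For every fixed $t$ and all deterministic weights $|w_i|\le1$,*

$$
\frac1N\sum_iw_i\big(\xi_i^1s_i(t)-m_i(t)\big)\longrightarrow0\quad\text{in probability},
$$

*where $m_i(t)$ is given by Eqs. (3)–(6). In particular, $m(t)-\overline{m_i(t)}\to0$ in probability.*

*Proof.* We first approximate $F=F_{i,t}$ by a polynomial $P$. Let $Z$ be any centered Gaussian vector, independent of $\omega_i$, whose covariance is within $\nu/2$ of $\Sigma_i$ in operator norm. In the graded case take $\nu=1$. We require, for all such $Z$,

$$
\mathbb E(P-F)^2(Z;\omega_i)\le\varepsilon,\qquad\Big|\mathbb E\,\partial_rP(Z;\omega_i)-\partial_{\theta(r)}\mathbb EF(Z+\theta;\omega_i)\big|_{\theta=0}\Big|\le\varepsilon.\tag{13}
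$$

In the graded case, $F$ has bounded derivatives up to second order. In the binary case, $F$ is locally constant outside a bounded number of hyperplanes $\phi(r)+\gamma(r)=\text{const}$. Smoothing it in $\phi$ at scale $\eta$ changes it only on an event of probability $O(\eta)$. The response changes by $O(\sqrt\eta)$, by the Cauchy–Schwarz inequality and the bound on the Fisher information. So in both cases it suffices to approximate a function with bounded derivatives up to second order. This reduction also shows that the quantities (4) are equicontinuous in the covariance.

Cut the smooth function off outside a large cube, extend it periodically, and take a Fejér mean of high order. This trigonometric polynomial and its gradient are bounded independently of the cube, and on the cube they are uniformly close to the function and its gradient. Then replace each exponential by its Taylor polynomial of order $n-1$. The remainder and its gradient are $O\big((K+K|Z|)^n/(n-1)!\big)$ for a constant $K$, which tends to zero in $L^2$. We obtain (13), with order and coefficients bounded for each $\varepsilon$.

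Use these polynomials in (7). By (13), equicontinuity and induction on time, $(G^\circ,Q^\circ,B^\circ,\Sigma^\circ)\to(G,Q,B,\Sigma)$ uniformly as $\varepsilon\to0$.

Apply (8) to a monomial in $z_i$ multiplied by an arbitrary function of $\omega_i$ bounded by 1. It shows that the conditional moments of $z_i$ given $\omega_i$ approach those of $\mathcal N(0,\Sigma^\circ_i)$ in $L^1$, uniformly in $i$. Centered Gaussian laws of bounded covariance form a compact family and are determined by their moments. Coupling conditionally on $\omega_i$, we can therefore construct a standard Gaussian vector $\zeta_i$, independent of $\omega_i$, such that

$$
z_i-(\Sigma_i^\circ)^{1/2}\zeta_i\to0\quad\text{as }q\to\infty.
$$

The convergence holds in probability, uniformly in $i$. It holds in every $L^p$ with $p<\infty$, because all moments are bounded.

Realize the process (3) with $\phi_i=\Sigma_i^{1/2}\zeta_i$. By (13) and the continuity properties of $F$ just described,

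$$
\max_i\mathbb E\big(x_i(t)-\hat s_i(t)\big)^2\to0.\tag{14}
$$

By (8), the variable $(Cx(t))_i/q$ has variance $O(1/q)$. By (14), its mean tends to $M_i(t)$. Equation (7) therefore shows that $Jx(t)-\hat h(t)$ is negligible.

We have $s(0)=\hat s(0)$. Suppose that $s(r)-\hat s(r)$ is negligible for $r\le t$. By Lemma 3, so is

$$
h(r)-\hat h(r)=J\big(s(r)-\hat s(r)\big)+J\big(\hat s(r)-x(r)\big)+\big(Jx(r)-\hat h(r)\big).\tag{15}
$$

Then $s(t+1)-\hat s(t+1)$ is negligible. For graded neurons this follows from the Lipschitz bound. For binary neurons it follows from $\mathrm{Prob}(|\hat h_i(t)+\gamma_i(t)|\le\eta)=O(\eta)$.

Finally, $\overline{w_ix_i(t)}$ has variance $O(1/q+1/N)$ by (8). Together with (14), this proves the theorem. ∎

Some examples show how the topology enters. Call a network *loop-free* if the length of its shortest cycle tends to infinity, where directions are ignored and a reciprocal pair counts as a cycle. Then $\Gamma_i=0$ for large $q$, and each sum (5) contains at most one path. Paths of length $n\ge2$ contribute $O(q^{1-n})$ to $\Sigma_i$, so

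$$
\Sigma_i=\frac1q\sum_jC_{ij}Q_j+O(1/q).\tag{16}
$$

Let $\Phi(S)=\mathrm{Prob}(|Z|\le\sqrt S)$, where from now on $Z$ is a standard Gaussian variable. For binary neurons at zero temperature we get $m_i(t+1)=\Phi(qM_i(t)^2/k_i)+o(1)$. If the inputs of each neuron are a representative sample, so that $M_i=k_im/q$, this is the recursion of [15].

As a second example, take a vertex-transitive graph of degree $\kappa q$, with identical neurons and cue strengths. The scheme becomes

$$
\Gamma=\sum_{n\ge2}L_{n0}\,G^{n-1},\qquad\Sigma=\sum_{n,n'\ge1}L_{nn'}\,G^{n-1}Q\,(G^{\mathsf T})^{n'-1},\qquad L_{nn'}=q^{1-n-n'}\big(C^n(C^{\mathsf T})^{n'}\big)_{ii}.
$$

The complete graph has $L_{nn'}\to\kappa^{n+n'-1}$, which gives the equations of [3,4]. A symmetric graph whose only short cycles are reciprocal pairs has $\Gamma=\kappa G$ and $\Sigma=\kappa Q$ in the limit, as in [4,6]. The ring lattice simulated in [7], with $q/N\to0$, has

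$$
L_{nn'}\to\frac{\kappa^{n+n'-1}}\pi\int_{-\infty}^\infty\Big(\frac{\sin x}x\Big)^{n+n'}dx.
$$

Which topology is best? The couplings $J_{ij}$ take both signs, so one might expect that well-placed loops could cancel part of the crosstalk. For monotone neurons they cannot.

**Lemma 4.** *In a monotone network satisfying (B), all entries of $m_i,Q_i,G_i,M_i,\Gamma_i,\Sigma_i$ are nonnegative, and*

$$
\Sigma_i(t,r)\ge\frac1q\sum_jC_{ij}Q_j(t,r)\quad\text{for all }t,r.\tag{17}
$$

*Moreover, $\hat s_i(t)$ is an odd nondecreasing function of $c_i$ and $X_i=M_i+\phi_i+\gamma_i$.*

*Proof.* Suppose that $M_i,\Gamma_i,\Sigma_i$ are nonnegative at times before $t$. By (2) and (3), the last assertion holds up to time $t$, and hence $G_i\ge0$. Replacing $M_i$ and $a_i$ by zero can only decrease $\mathbb E\hat s_i(t)$, and makes it vanish by oddness. Hence $m_i\ge0$.

A random vector is called associated if any two bounded nondecreasing functions of it have nonnegative covariance. A Gaussian vector with nonnegative covariances is associated [24], and adjoining independent real variables preserves this property [25]. Therefore $Q_i(t,r)\ge m_i(t)m_i(r)\ge0$.

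Equation (5) now gives $B_{ij}\ge C_{ij}I$ entrywise. Equation (6) gives the remaining claims up to time $t$. ∎

The inequality (17) is only entrywise, and the self-interaction remains in (3). To obtain a bound on retrieval, we compare each neuron with an ideal observer. Let $c$ be a sign of mean $a=\tanh\lambda$, independent of $Z$, and put

$$
\Lambda=S+\sqrt S\,Z+\lambda c,\qquad\Phi_a(S)=\mathbb E|\tanh\Lambda|,\qquad\Psi_a(S)=\mathbb E\tanh^2\Lambda.
$$

For $a=1$ we interpret $\tanh\Lambda$ as $c$.

Let $Y\sim\mathcal N(v,I)$ with $|v|^2=S$, let $\gamma$ be a symmetric random vector, and take $c,Y,\gamma$ independent. The likelihood ratio of $(c,Y,\gamma)$ against its negative is $e^{2\Lambda}$, with $\Lambda=v\cdot Y+\lambda c$. Thus

$$
\mathbb Ef=\mathbb E[f\tanh\Lambda]\quad\text{for every bounded odd }f(c,Y,\gamma).\tag{18}
$$

For odd $f$ with $|f|\le1$, it follows that

$$
\mathbb Ef\le\Phi_a(S),\qquad\mathbb E(2f-f^2)\le\Psi_a(S),\tag{19}
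$$

with equality for $f=\mathrm{sgn}\,\Lambda$ and $f=\tanh\Lambda$ respectively. In particular $\Phi_0=\Phi$. We write $\Psi=\Psi_0$.

Appending a coordinate to $Y$ shows that (19) also holds when $|v|^2\le S$, and that $\Phi_a$ and $\Psi_a$ are nondecreasing. The function $f$ may ignore $c$, and the law of $c$ is a mixture of the constant 1, with weight $a$, and a fair sign. Hence

$$
\Phi\le\Phi_a\le a+(1-a)\Phi,\qquad\Psi\le\Psi_a\le a+(1-a)\Psi.\tag{20}
$$

Define signal-to-noise ratios by

$$
S_i(0)=0,\qquad S_i(t+1)=\frac1q\sum_jC_{ij}\Psi_{a_j}(S_j(t)).\tag{21}
$$

A *lift* of a graph replaces every neuron by the same number of copies, and every connection by a bijection between the two sets of copies. It preserves the degrees, their correlations and the numbers $S_i(t)$. Every network has a loop-free lift, since every finite graph has finite covers of arbitrarily large girth (free groups are residually finite).

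We no longer need (B). Call a monotone network satisfying (U) *admissible* if it is graded, or if it is binary with one fixed inverse temperature $\beta\in(0,\infty]$. For binary neurons with $\beta=\infty$, we require in addition that

$$
\lim_{\delta\to0}\limsup_{q\to\infty}\overline{\mathbf 1\{k_i<\delta q\}}=0.
$$

**Theorem 2.** *For every admissible network and every fixed $t$,*

$$
m(t)\le\overline{\Phi_{a_i}(S_i(t))}+o(1)\quad\text{in probability}.\tag{22}
$$

*Conversely, suppose that $\max_ik_i=O(q)$, and let $K\ge1$. On any loop-free lift of the network, suitable monotone graded neurons achieve $m(t)\ge\overline{\Phi_{a_i}(S_i(t))}-1/K-o(1)$ in probability.*

*Proof.* First consider any monotone network satisfying (U) and (B). We prove by induction on $t$ that

$$
2w\cdot M_i-w^{\mathsf T}\Sigma_iw\le S_i(t)\tag{23}
$$

for all nonnegative vectors $w$ indexed by the times before $t$. For $t=0$ there is nothing to prove.

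Assume (23), restrict $M_i$ and $\Sigma_i$ to the times before $t$, and write $S=S_i(t)$. Rescaling $w$ gives $w\cdot M_i\le(S\,w^{\mathsf T}\Sigma_iw)^{1/2}$ for $w\ge0$. Consider the closed convex set

$$
\{\Sigma_i^{1/2}v-p:\ |v|^2\le S,\ p\ge0\}.
$$

Its support function equals $(S\,w^{\mathsf T}\Sigma_iw)^{1/2}$ for $w\ge0$, and is infinite for all other $w$. The set therefore contains $M_i$. Thus $M_i\le\Sigma_i^{1/2}v$ coordinatewise, for some $v$ with $|v|^2\le S$.

Let $f(c_i,X_i)$ be odd and nondecreasing, with $|f|\le1$. Then $2f-f^2$ is also nondecreasing. The means of both functions can only increase when $M_i$ is replaced by $\Sigma_i^{1/2}v$. After this replacement, $X_i$ has the law of $\Sigma_i^{1/2}Y+\gamma_i$. So (19) gives

$$
\mathbb Ef\le\Phi_{a_i}(S_i(t)),\qquad\mathbb E(2f-f^2)\le\Psi_{a_i}(S_i(t)).\tag{24}
$$

By Lemma 4 we may take $f=\hat s_i(t)$, and obtain $m_i(t)\le\Phi_{a_i}(S_i(t))$.

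Next let $w\ge0$ be indexed by the times up to $t$. Put $U=w\cdot\hat s_j$, and let $f$ be $U$ clipped to $[-1,1]$. Since $(1-U)^2\ge(1-f)^2$, Eq. (24) gives

$$
2w\cdot m_j-w^{\mathsf T}Q_jw=\mathbb E(2U-U^2)\le\Psi_{a_j}(S_j(t)).
$$

Multiply by $C_{ij}/q$ and sum over $j$. Because $w\ge0$, the entrywise bound (17) yields (23) for $t+1$. Theorem 1 now gives (22) under (B).

For a general admissible network, call $i$ *exceptional* if $k_i>Dq$. In the binary case with $\beta=\infty$, also call it exceptional if $k_i<q/D$. Remove all inputs of the exceptional neurons, and give these neurons $\beta_i=1$. For large $D$ the resulting network $s^D$ satisfies (B), and its ratios (21) are no larger than before. It suffices to show that $s(t)-s^D(t)$ is negligible, with $\varepsilon=1/D$.

The exceptional neurons form a vanishing fraction. On the others, $h-h^D=J(s-s^D)$. So Lemma 3 gives the claim by induction on time, exactly as after (15), provided that the estimate near the threshold is uniform in $D$. For graded neurons no such estimate is needed, and for $\beta<\infty$ it follows from the bounded density of $\gamma_i(t)$.

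For $\beta=\infty$, consider a non-exceptional neuron with $k_i\ge\delta q$. In the process (3) of the modified network, $\phi_i(t)$ has variance at least $\delta$ by (17), and $\hat h_i(t)-\phi_i(t)$ takes at most $2^t$ values. Hence

$$
\mathrm{Prob}(|\hat h_i(t)|\le\eta)\le2^t\eta/\sqrt\delta,
$$

independently of $D$. By (15), this estimate transfers to $h^D$ on average over these neurons. Letting $q\to\infty$, $D\to\infty$, $\eta\to0$ and $\delta\to0$, in that order, completes the proof of (22).

For the converse, take $\gamma=0$ and

$$
s_i(r)=\tanh\big(h_i(r-1)+\lambda_ic_i\big),\qquad\tanh\lambda_i=a_i,\qquad h_i(-1)=0.
$$

By (18), $\mathbb E\tanh\Lambda=\mathbb E\tanh^2\Lambda$. Using (16), we find by induction that $m_i(r)$ and $Q_i(r,r)$ both equal $\Psi_{a_i}(S_i(r))+o(1)$, and that $M_i(r)$ and $\Sigma_i(r,r)$ both equal $S_i(r+1)+o(1)$.

At the last step $r=t$, multiply the argument of tanh by $K$. By (18),

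$$
\mathbb E\tanh K\Lambda=\mathbb E\big[\tanh K|\Lambda|\,\tanh|\Lambda|\big]\ge\Phi_a(S)-\sup_{x\ge0}x(1-\tanh Kx)\ge\Phi_a(S)-1/K.
$$

Theorem 1 completes the proof. ∎

The search for the best network is thus reduced to the recursion (21). A strong cue can simply be held by the neurons, whether or not the pattern was stored, so we measure retrieval from weak cues. For a class of admissible networks, define

$$
m^*=\lim_{a\downarrow0}\ \sup\ \limsup_{q\to\infty}\mathbb E\,m(t).
$$

The supremum is over all times $t$ and all networks of the class with $\overline{a_i}\le a$. It thus ranges over graphs, update rules and placements of the cue.

**Theorem 3.** *Let $\kappa>0$.*

*(a) For admissible networks with average degree $\bar k\le\kappa q$,*

$$
m^*=\Phi(\kappa).
$$

*The value is the same for the subclass of binary networks at zero temperature.*

*(b) For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let a network as in (a) have $\overline{a_i}\le\varepsilon$ and $\liminf_q\mathbb Em(t)\ge\Phi(\kappa)-\varepsilon$ for some $t$. Then, for large $q$, all but $\delta N$ neurons satisfy $|k_i-\kappa q|\le\delta q$, and some set of at most $\delta N$ neurons sends all but $\delta Nq$ of the connections.*

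*(c) For admissible networks with all out-degrees $d_j\le\kappa q$,*

$$
m^*=\Phi(S^*),\qquad\text{where }S^*\text{ is the largest root of }S=\kappa\Psi(S).
$$

*This value is positive exactly when $\kappa>1$. It is approached by regular loop-free networks of graded neurons.*

*(d) Let a network as in (c) be binary at zero temperature, with $a_i=a$ for any $a\in[0,1]$. Suppose that the length of its shortest directed cycle tends to infinity. Then $m(t)\le m_{\rm reg}(t)+o(1)$ in probability for every fixed $t$, where*

$$
m_{\rm reg}(0)=a,\qquad m_{\rm reg}(t+1)=\Phi\big(\kappa\,m_{\rm reg}(t)^2\big).
$$

*Regular loop-free networks of degree $\lfloor\kappa q\rfloor$ give equality.*

*Proof.* The functions $\Phi$, $\Phi^2$ and $\Psi$ are strictly concave. Indeed, $\Phi'(S)=e^{-S/2}/\sqrt{2\pi S}$ decreases. So does $(\Phi^2)'$, because $\Phi(S)/\sqrt S$ decreases. For $\Psi$, whose concavity is known from [20], Gaussian differentiation and (18) give

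$$
\Psi'(S)=\mathbb E\big[\mathrm{sech}^2\Lambda\,(1-\tanh\Lambda)\big]=\mathbb E\,\mathrm{sech}^4\Lambda=e^{-S/2}\,\mathbb E\,\mathrm{sech}^3(\sqrt S\,Z).
$$

This decreases strictly from $\Psi'(0)=1$.

(a) By (21), $S_i(t)\le k_i/q$. Equations (20) and (22) and Jensen's inequality give $\mathbb Em(t)\le\overline{a_i}+\Phi(\kappa)+o(1)$.

For the lower bound, let $D$ be a large integer. Take $2D^3q$ neurons, of which $2Dq$ form a core. Give each core neuron $Dq$ inputs from the core, and each other neuron $\lfloor(\kappa-1/D)q\rfloor$ inputs from the core. Then $\bar k\le\kappa q$. Pass to a loop-free lift, with binary neurons at zero temperature and $a_i=a>0$. Conditions (U) and (B) hold.

By Theorem 1 and (16), the overlap of the core evolves by $x\mapsto\Phi(Dx^2)$. This map is increasing and strictly concave, with slope $\sqrt{2D/\pi}>1$ at zero. Its iterates converge, from every $a>0$, to a fixed point $x_D$, and $x_D\to1$ as $D\to\infty$. The other neurons form a fraction $1-D^{-2}$, and their overlap converges to $\Phi((\kappa-1/D)x_D^2)$. Letting $D\to\infty$ gives $\Phi(\kappa)$.

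(b) Put $S_i=S_i(t)$ and $\Delta(S)=\Phi(\kappa)+\Phi'(\kappa)(S-\kappa)-\Phi(S)$. The function $\Delta$ is nonnegative, and is bounded away from zero outside each neighborhood of $\kappa$. By (20) and (22),

$$
\overline{\Delta(S_i)}+\Phi'(\kappa)\big(\kappa-\overline{S_i}\big)=\Phi(\kappa)-\overline{\Phi(S_i)}\le2\varepsilon+o(1).
$$

Both terms on the left are nonnegative. So most $S_i$ are close to $\kappa$, and $\kappa-\overline{S_i}=O(\varepsilon)$. The nonnegative numbers $k_i/q-S_i$ have average at most $\kappa-\overline{S_i}$. Hence most $k_i/q$ are close to $\kappa$.

For small $\varepsilon$ we must have $t\ge1$. Equations (20) and (21) then give

$$
\kappa-\overline{S_i}\ge\frac1{Nq}\sum_jd_j\big[1-\Psi_{a_j}(S_j(t-1))\big]\ge\frac1{Nq}\sum_jd_j(1-a_j)\big[1-\Psi(k_j/q)\big].
$$

The neurons with $a_j\le\frac12$ and $k_j\le2\kappa q$ therefore send only $O(\varepsilon Nq)$ connections. For small $\varepsilon$, they include all but $\delta N$ neurons.

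(c) Let $\overline{a_i}\le a$. Averaging (21), and using (20) and concavity, gives

$$
\overline{S_i(t+1)}\le\kappa\Big(a+\Psi\big(\overline{S_i(t)}\big)\Big).
$$

So $\overline{S_i(t)}$ never exceeds the largest root $S^a$ of $S=\kappa(a+\Psi(S))$. By (22), $\mathbb Em(t)\le a+\Phi(S^a)+o(1)$. As $a\downarrow0$ we have $S^a\downarrow S^*$, which gives the upper bound.

On a regular graph of degree $\lfloor\kappa q\rfloor$ with $a_i=a>0$, Eq. (21) becomes $S(t+1)=\kappa\Psi_a(S(t))$ in the limit. This sequence increases to a positive limit $S$ with $S\ge\kappa\Psi(S)$. Strict concavity forces $S\ge S^*$, and the converse part of Theorem 2 gives the lower bound. Since $\Psi(0)=0$ and $\Psi'(0)=1$, we have $S^*>0$ exactly when $\kappa>1$.

(d) As in the proof of Theorem 2, we may pass to the modified network, which satisfies (B). There are no short directed cycles, so $\Gamma_i=0$. For a non-exceptional neuron, (17) gives $\Sigma_i(t,t)\ge k_i/q$. By the Cauchy–Schwarz inequality,

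$$
m_i(t+1)=\Phi\Big(\frac{M_i(t)^2}{\Sigma_i(t,t)}\Big)\le\Phi\Big(\frac1q\sum_jC_{ij}m_j(t)^2\Big).
$$

The resulting bound also holds for exceptional neurons, for which $m_i(t+1)=0$. Square it and average. The concavity of $\Phi^2$ gives

$$
\overline{m_i(t+1)^2}\le\Phi\big(\kappa\,\overline{m_i(t)^2}\big)^2.
$$

By induction, the root mean square of the $m_i(t)$ is at most $m_{\rm reg}(t)$, and hence so is their mean. The equality case follows from (16). ∎

Part (d) proves the conclusion of [15] for equal out-degrees, even in the presence of arbitrary degree correlations and feedforward loops. Its restriction on feedback cannot be dropped. On the symmetric graph with $\Gamma=\kappa G$ and $\Sigma=\kappa Q$, two steps of (3) give

$$
\lim_{a\to0}\frac{m(2)}a=\Phi(2/\pi)+\frac{2\kappa}\pi e^{-1/\pi}.
$$

At $\kappa=\pi/2$ this is about $1.30$, whereas $m_{\rm reg}(2)/a\to1$. Feedback can thus help binary neurons, but it cannot carry them past the bound (22).

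For an illustration, take $\kappa=100/55$, one of the ratios used in [15]. The regular loop-free binary network approaches an overlap of about $0.50$. The optimum for equal out-degrees is about $0.68$. The optimum for the same total number of connections is about $0.82$.

In summary, we have derived the exact transient dynamics of Hopfield networks with arbitrary loops, under the degree conditions (U) and (B). For admissible networks, the loops can be removed without loss once the transfer function is optimized. At a fixed number of connections, optimal retrieval from weak cues requires nearly equal in-degrees and out-degrees concentrated on hubs, and it survives at every finite load. When the out-degrees are at most $k$, the best possible weak-cue capacity is $q/k=1$. For binary neurons under this constraint, our results only place the capacity between $2/\pi$ and $1$; the upper value is the one predicted in equilibrium for symmetric dilution [6]. In all our statements the network grows before the time does. Times that grow with the network, and the optimal wiring of non-monotone neurons, are not covered here.
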